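# On the number of replicates that independent observations need to match an identically distributed sample

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a finite parameter set $\Theta$ and independent observations indexed by $L=\{1,\dots,n\}$, the $\ell$-th having density $p_{\theta,\ell}$. Call this experiment $\mathcal E$, and put

$$h_\ell^2(s,t)=\tfrac12\int\big(\sqrt{p_{s,\ell}}-\sqrt{p_{t,\ell}}\big)^2,\qquad H^2=\sum_\ell h_\ell^2,\qquad B(\theta,r)=\{t:H^2(t,\theta)\le r\}.$$

Following Le Cam [1], say that $\mathcal E$ has *dimension at most* $D$, where $D\ge1$, if for all $d\ge1/125$ each set of $H$-diameter $2d$ is a union of at most $2^D$ sets of diameter at most $d$. This holds in particular when $|\Theta|\le2^D$.

Le Cam constructed estimates with $E_\theta H^2(\hat\theta,\theta)=O(D)$ for identically distributed observations, and $O(D\log(1+D))$ in general. Birgé's robust tests removed the logarithm ([3], [4]; see also [5]). The two cases therefore obey the same bound in terms of $D$. We ask whether the improvement can go further: is each experiment about as easy as its own identically distributed counterpart?

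There is a natural counterpart. In the *pooled experiment* $\bar{\mathcal E}$, one draws $\ell$ uniformly from $L$, records it together with an observation from $p_{\theta,\ell}$, and does this $n$ times independently. The sum of the $n$ squared Hellinger distances is again $H^2$, so $\mathcal E$ and $\bar{\mathcal E}$ have the same metric and the same dimension.

Let $\mathcal E^M$ consist of $M$ independent replicates of $\mathcal E$. Write $R(\cdot)$ for the minimax risk under the loss $H^2$, which is not rescaled with $M$. Estimates take values in $\Theta$ and may be randomized.

The answer to the question is negative. There are experiments of dimension at most $D$ with

$$R(\bar{\mathcal E})=O(\log D),\qquad R(\mathcal E)\ge \text{const}\cdot D/\log D .$$

Our main purpose is to find how many replicates close the gap, uniformly in $n$. Let

$$G(M,D)=\sup\frac{R(\mathcal E^M)}{1+R(\bar{\mathcal E})},$$

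the supremum being over all experiments of dimension at most $D$ with finite $\Theta$ and $L$. Theorem 1 says that, for $M=(c+o(1))\log D/\log\log D$ and $D\to\infty$,

$$G(M,D)=D^{1-2c+o(1)}\quad\text{if }0\le c<\tfrac12,\qquad G(M,D)=O(1)\quad\text{if }c>\tfrac12 .$$

Theorem 2 is more precise. Suppose that the pooled experiment achieves $H^2\le r$ with probability $9/10$, and that we want $H^2\le500r$ with probability $2/3$ from $\mathcal E^M$. For fixed $\gamma>0$, large $D$ and $1\le r\le D^{1-\gamma}$, the number of replicates needed in the worst case differs by at most four from the least $M$ such that

$$M!\ \ge\ \min(r,D/r)+\log D .$$

This number is asymptotic to $\log\log D/\log\log\log D$ for bounded $r$, and to $\frac12\log D/\log\log D$ for $r=\sqrt D$.

Two standard arguments give weaker upper bounds. The pooled sample seldom repeats an index much more than $\log n/\log\log n$ times, but this quantity is unbounded for fixed $D$. One can also simulate the missing observations from a preliminary estimate, an idea which goes back to Le Cam [2]. This works when $M!$ is large compared with $D$. To get below that level, we simulate repeatedly and use the output of each simulation as the prior for the next. The use of predictive densities here is borrowed from arguments such as those of Yang and Barron [7].

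The closest earlier separation that we know is due to Garg, Pabbaraju, Shiragur and Valiant [8]. For testing whether an average of discrete distributions is uniform, they show that one observation per source loses the sublinear sample size of the identically distributed case, and that two restore it. In our problem no fixed number suffices. Our examples use Shamir's secret sharing [9], and polynomials vanishing on a grid as in [10].

## 2. Description of the imitation scheme

No dimension assumption is made in this section. Fix an estimate $T$ for $\bar{\mathcal E}$. Let $X$ consist of $m\ge1$ replicates of $\mathcal E$, and let $Y=(Y_\ell)$ be one more. We shall imitate $T$ using $(X,Y)$.

Let $N=(N_\ell)$ be the multinomial vector counting the indices in the pooled sample. That sample can be generated by drawing $N$ independently of $X$, taking $\min(N_\ell,m)$ observations of index $\ell$ from $X$, adding $Z_\ell=(N_\ell-m)_+$ new ones, and shuffling. Call the new ones the *missing observations*. Since $P(N_\ell\ge j)\le1/j!$,

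$$EZ_\ell\le\varepsilon:=2/(m+1)! .$$

Let $\kappa$ be the conditional law of $T$ given $X$ in this representation. It depends on $\theta$ through the missing observations.

For $\tau\ge2$ put $d_\tau(P,Q)=1-\int (dP)^{1-1/\tau}(dQ)^{1/\tau}$. This lies in $[0,1]$ and is subadditive over products. Also $d_2$ is the squared Hellinger distance, so the total variation distance is at most $\sqrt{2d_2}$.

**Lemma 1.** *If $0<v\le\tau$ and $0\le\varphi\le1$, then*

$$e^v\int\varphi\,dQ\ \ge\ \int\varphi\,dP-\frac{2(\tau d_\tau(P,Q)+1)}{v}.$$

*Proof.* Let $\zeta$ be the density, with respect to $P$, of the absolutely continuous part of $Q$. Since $(\zeta^{1/\tau}-1)_+\le\zeta/\tau$, we have $E_P(1-\zeta^{1/\tau})_+\le d_\tau+1/\tau$. Where $\zeta<e^{-v}$, the integrand is at least $v/(2\tau)$. Hence $P(\zeta<e^{-v})\le2(\tau d_\tau+1)/v$, and the assertion follows. ∎

Take a set $I\subset L$, to be called a *window*, and a probability $\pi$ on $\Theta$. For $\ell\in I$, let $\hat p_\ell$ be the predictive density of $Y_\ell$ under the prior $\pi$, given the $Y_i$ with $i\in I$ and $i<\ell$. Choose it arbitrarily if those observations have mixture density zero. Then

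$$g:=\prod_{\ell\in I}\hat p_\ell(Y_\ell)=\int\prod_{\ell\in I}p_{t,\ell}(Y_\ell)\,\pi(dt).$$

**Lemma 2.** *Let $\theta$ be the true parameter, let $B\subset\Theta$ satisfy $\pi(B)\ge e^{-F}$, and put*

$$u=\int\sum_{\ell\in I}h_\ell^2(t,\theta)\,\pi(dt\mid B).$$

*Let $(Z_\ell)_{\ell\in I}$ be nonnegative random integers, independent of $Y$, with $EZ_\ell\le\eta$. For $\tau\ge2$ and $0<\beta<1$, with probability at least $1-8u-2\beta$,*

$$d_\tau\Big(\bigotimes_{\ell\in I}p_{\theta,\ell}^{\otimes Z_\ell},\ \bigotimes_{\ell\in I}\hat p_\ell^{\otimes Z_\ell}\Big)\le\frac\eta\beta\Big(\log\frac1\beta+\frac{F+2}{\tau}\Big).\tag{1}$$

*Proof.* Let $f$ be the true density of the observations in the window, and $g_B$ their mixture density under $\pi(\cdot\mid B)$. Convexity and subadditivity give $d_2(f,g_B)\le u$. Where $g_B<f/4$ we have $(\sqrt f-\sqrt{g_B})^2\ge f/4$. Therefore $g\ge e^{-F}f/4$, except with probability at most $8u$.

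Put $\rho_\ell=1-d_\tau(p_{\theta,\ell},\hat p_\ell)$. By successive conditioning, the product

$$\prod_{\ell\in I}\rho_\ell^{-1}\big(\hat p_\ell(Y_\ell)/p_{\theta,\ell}(Y_\ell)\big)^{1/\tau}$$

has expectation at most one. A factor with $\rho_\ell=0$ is read as zero; almost surely, such a factor occurs only when $g=0$. The product is at most $1/\beta$, except with probability at most $\beta$. Outside the two exceptional events,

$$\sum_{\ell\in I}(1-\rho_\ell)\le-\sum_{\ell\in I}\log\rho_\ell\le\log\frac1\beta+\frac{F+2}\tau .$$

The left side of (1) is at most $\sum Z_\ell(1-\rho_\ell)$. Markov's inequality, conditionally on $Y$, finishes the proof. ∎

Lemma 2 controls predictions only inside the window. We therefore arrange for the missing observations to fall there.

Fix a size $w$, and put $S=\{\ell:Z_\ell>0\}$. Define a joint law for $(N,I)$ as follows. Draw $N$. If $|S|\le w$, draw $I$ uniformly among the sets of size $w$ containing $S$. Otherwise draw it uniformly among all sets of size $w$. This law is invariant under permutations of $L$. Hence $I$ is uniform and, with $\eta=n\varepsilon/w$,

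$$P(S\not\subset I\mid I)=P(|S|>w)\le\eta,\qquad E(Z_\ell\mid I)\le\eta\quad(\ell\in I).\tag{2}$$

A *stage* takes a prior $\pi$ and a window $I$, and returns a probability $\nu$ on $\Theta$. It first draws $N$ from its conditional law given $I$. If $S\subset I$, then $\nu$ is the law of $T$ when $X$ and $N$ are held fixed and the missing observations are drawn from the $\hat p_\ell$. Otherwise $\nu=\pi$.

In the next two propositions, $\pi_1$ is a probability on $\Theta$ depending only on $X$, and $0<\beta\le1/16$.

**Proposition 1.** *Let $s\ge1$ and $F\ge1$ satisfy $160\,\varepsilon\,(s+\log F)\le\beta^5$. There is a probability $\Pi$ on $\Theta$, computed from $(X,Y)$, with the following property. Whenever $\pi_1(B(\theta,s))\ge e^{-F}$ and $A\subset B(\theta,s)$,*

$$E_\theta\big[(\kappa(A)-\Pi(A))_+\mid X\big]\le16\beta .$$

*Proof.* We condition on $X$ throughout. Put $J=\lceil(s+\log F)/\beta\rceil$, so that $J\varepsilon\le\beta^4/80$.

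If $n<2J$, the probability that any observation is missing is at most $n\varepsilon\le\beta$. It then suffices to take for $\Pi$ the law of $T$ with arbitrary fixed values in place of the missing observations.

Otherwise put $w=\lfloor n/(2J)\rfloor$, so that $\eta\le4J\varepsilon\le\beta^4/20$. Draw disjoint windows $I_1,\dots,I_J$ of size $w$ uniformly at random. Stage $j$ takes $(\pi_j,I_j)$, draws counts $N^{(j)}$, and returns $\nu_j$. Set

$$\pi_{j+1}=\tfrac12(\pi_j+\nu_j),\qquad \Pi=E\Big[\frac1J\sum_{j=1}^J\nu_j\ \Big|\ X,Y\Big].$$

The last expectation is over windows and counts, and does not involve $\theta$.

Let $\kappa_j$ be the law of $T$ given $(X,N^{(j)})$ when the missing observations have their true distribution. Each $N^{(j)}$ is multinomial and independent of $(X,Y)$. Thus $E[\kappa_j\mid X,Y]=\kappa$, and by Jensen's inequality it is enough to prove

$$\frac1J\sum_j E_\theta(\kappa_j(A)-\nu_j(A))_+\le16\beta.\tag{3}$$

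Write $B=B(\theta,s)$, $F_j=-\log\pi_j(B)$ and $F^*=16/\beta$. Apply Lemma 2 to stage $j$, conditionally on the earlier stages and on $I_j$, with $F_j$ in place of $F$. Take $\tau=F_j$ if $F_j>F^*$, and $\tau=2$ otherwise. Call the stage *sound* if $S\subset I_j$ and (1) holds.

Given the earlier stages, $I_j$ is a uniform subset of at least $n/2$ unused indices. Hence $Eu\le2ws/n\le s/J\le\beta$. By (2) and Lemma 2, each stage is sound with probability at least $1-11\beta$. Sound stages are of three kinds.

(a) $F_j\le F^*$. Then (1) gives $d_2\le9\eta/\beta^2\le\beta^2/2$, so $\kappa_j(A)-\nu_j(A)\le\beta$.

(b) $F_j>F^*$ and $\kappa_j(B)<\beta$. The same inequality holds, since $A\subset B$.

(c) $F_j>F^*$ and $\kappa_j(B)\ge\beta$. Then (1) gives $d_\tau\le\eta/\beta^2\le\beta/16$. Lemma 1 with $v=F_j/2$ yields $\nu_j(B)\ge\frac\beta2e^{-F_j/2}$. Therefore

$$F_{j+1}\le F_j/2+\log(4/\beta)\le\tfrac34F_j .$$

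To count the stages of kind (c), put $\Phi_j=\log\max(1,2F_j/F^*)$. It is nonnegative, and $\Phi_1\le\log F$. Since always $F_{j+1}\le F_j+\log2$, a stage increases $\Phi_j$ by at most $\beta/8$. A stage of kind (c) decreases it by at least $\log(4/3)$. The number of these stages is thus at most

$$\frac{\log F+J\beta/8}{\log(4/3)}\le4\beta J .$$

The unsound stages contribute at most $11\beta$ to (3), kinds (a) and (b) together at most $\beta$, and kind (c) at most $4\beta$. ∎

Taking $\pi_1$ uniform and drawing an estimate from $\Pi$, we obtain a statement free of any dimension assumption.

**Corollary.** *Let $|\Theta|\ge3$, $r\ge1$ and $M\ge2$. For every estimate $T$ in $\bar{\mathcal E}$, there is an estimate $T'$ in $\mathcal E^M$ such that, for all $\theta$ and all $A\subset B(\theta,r)$,*

$$P_\theta(T'\in A)\ \ge\ P_\theta(T\in A)-51\Big(\frac{r+\log\log|\Theta|}{M!}\Big)^{1/5}.$$

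When the error of $T$ is too large for Proposition 1, a single stage is still useful.

**Proposition 2.** *Put $v=4\varepsilon F/\beta^4+2/\beta$, with $F\ge1$, and assume $v\le F$. There is a probability $\Pi'$ on $\Theta$, computed from $(X,Y)$, with the following property. Whenever $\pi_1(B(\theta,1))\ge e^{-F}$ and $A\subset\Theta$,*

$$E_\theta\big[(\kappa(A)-e^v\,\Pi'(A))_+\mid X\big]\le12\beta .$$

*Proof.* The assumption gives $\varepsilon\le\beta^4/4$ and $F\ge2$. If $n<1/\beta$, then $n\varepsilon\le\beta$ and we proceed as in the first case above.

Otherwise run one stage from $\pi_1$, with a uniform window of size $w=\lfloor\beta n\rfloor$, and put $\Pi'=E[\nu_1\mid X,Y]$. Here $\eta\le2\varepsilon/\beta\le\beta$. Use Lemma 2 with $B=B(\theta,1)$ and $\tau=F$. Since $Eu\le\beta$, the stage is sound with probability at least $1-11\beta$. In that case $d_\tau\le2\varepsilon/\beta^3$, and Lemma 1 gives $e^v\nu_1(A)\ge\kappa_1(A)-\beta$. Jensen's inequality concludes the argument as before. ∎

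## 3. Two polynomial experiments

Fix integers $M\ge1$, $k\ge(M+1)^2$ and $n'\ge1$. Let $\mathbb F$ be a field whose cardinality $q$ is a power of two with $4(M+1)^2\le q<8(M+1)^2$. Put $V=\mathbb F^{Mn'+1}$.

Each of the two experiments has $n=k+n'$ observations, and each parameter $\theta$ determines a vector $z(\theta)\in V$. Below, $\xi$ is uniform on $\mathbb F$ and is drawn afresh for every observation.

*Experiment A.* The parameter is a system $(f_1,\dots,f_k)$ of polynomials in one variable, of degree at most $M$, with coefficients in $V$. They all have the same coefficient $z$ of $x^M$. For $\ell\le k$ one observes $(\xi,f_\ell(\xi))$. Here

$$\log_2|\Theta|=(Mn'+1)(kM+1)\log_2q\le4M^2n'k\log_2q.\tag{4}$$

*Experiment B.* The parameter is one polynomial $f(x_1,\dots,x_k)$, of degree at most $M$ in each variable, with coefficients in $V$. The coefficient of $x_1^M\cdots x_k^M$ is $z$. For $\ell\le k$ one observes $\xi$ and the whole polynomial obtained from $f$ by setting $x_\ell=\xi$. Here

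$$\log_2|\Theta|\le2Mn'(M+1)^k\log_2q.\tag{5}$$

In both experiments, each of the last $n'$ observations is $(\lambda,\lambda(z))$, where $\lambda$ is a fresh uniformly distributed linear form on $V$. For these indices $h_\ell^2(s,t)$ is $0$ if $z(s)=z(t)$, and $1-1/q$ otherwise.

**Proposition 3.** (i) *In both experiments, every estimate based on $M$ replicates satisfies $P_\theta\{H^2(\hat\theta,\theta)\ge n'/2\}\ge15/16$ for some $\theta$.*

(ii) *The pooled experiments have estimates $T$ such that, for all $\theta$, with probability at least*

$$1-\exp\{-k/(11\,(M+1)!)\},$$

*one has $H^2(T,\theta)\le k$ in Experiment A, and $T=\theta$ in Experiment B.*

*Proof.* (i) Give the vector space $\Theta$ the uniform prior, and condition on all the $\xi$ and $\lambda$. The observed values are then linear in $\theta$.

The $Mn'$ observed forms annihilate some $y\ne0$ in $V$. Let $\xi_{\ell,1},\dots,\xi_{\ell,M}$ be the points drawn for index $\ell$. Define $\theta_0$ in the two experiments by

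$$f_\ell=y\prod_{i=1}^M(x-\xi_{\ell,i}),\qquad\text{respectively}\qquad f=y\prod_{\ell=1}^k\prod_{i=1}^M(x_\ell-\xi_{\ell,i}).$$

All observed values vanish at $\theta_0$, and $z(\theta_0)=y$. The $q$ parameters $\theta+a\theta_0$, $a\in\mathbb F$, therefore give the same observations and have distinct values of $z$. Thus $z(\hat\theta)=z(\theta)$ has probability at most $1/q\le1/16$. When this equality fails, $H^2\ge n'/2$.

(ii) Suppose some index $\ell\le k$ is observed with $M+1$ distinct values of $\xi$. In Experiment B, interpolation in $x_\ell$ recovers $f$. In Experiment A it recovers $z$, and any $T$ with the right $z$ has $H^2(T,\theta)\le k$.

Let $\phi(j)$ be the probability that $j$ uniform points of $\mathbb F$ take at most $M$ distinct values. The probability that no such index exists is $E\prod_{\ell\le k}\phi(N_\ell)$. Multinomial counts are negatively associated [11]. As $\phi$ is nonnegative and nonincreasing, this implies that the expectation is at most $(E\phi(N_1))^k$.

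Since $n\ge(M+1)^2$,

$$P(N_1=M+1)=\frac{(1-1/n)^{n-M-1}}{(M+1)!}\prod_{i=0}^M\Big(1-\frac in\Big)\ge\frac1{2e\,(M+1)!}.$$

Also $\phi(M+1)\le M(M+1)/(2q)\le1/2$. Hence $1-E\phi(N_1)\ge1/(11\,(M+1)!)$. ∎

## 4. Application to the minimax risk

Assume now that $\mathcal E$ has dimension at most $D$, with $D\ge4$. To use Section 2, we need an initial prior and a way to turn a probability on $\Theta$ into an estimate.

Proposition 2 of [1] provides, from one replicate, an estimate $\tilde\theta$ with

$$E_\theta H^2(\tilde\theta,\theta)\le54D+4.03\,D\log D+23.1\le82D^2.\tag{6}$$

Compute it from the first replicate in $X$. Halving diameters $\lceil\log_2(2D^3)\rceil$ times covers $\{t:H(t,\tilde\theta)\le D^3\}$ by at most $e^F$ sets of diameter at most one, where

$$F=4D\log D .$$

Choose a point in each set, and let $\pi_1$ be uniform on the chosen points. Call $X$ *regular* if $\pi_1(B(\theta,1))\ge e^{-F}$. By (6), $X$ is regular except with probability at most $82D^{-4}$. These choices of $F$ and $\pi_1$ are kept from now on.

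The next lemma is a variant of the robust selection bounds of [4], [5] and [6]. We derive it from two inequalities of Baraud and Birgé.

**Lemma 3.** *Given a probability $\Pi$ on $\Theta$, there is an estimate based on one replicate such that, for all $\theta$ and $r\ge0$,*

$$E_\theta H^2(\hat\theta,\theta)\le20r+160\log\frac1{\Pi(B(\theta,r))}.$$

*Proof.* Let $\psi_\ell(s,t)$ be the value of $(\sqrt{p_{t,\ell}}-\sqrt{p_{s,\ell}})/(\sqrt{p_{t,\ell}}+\sqrt{p_{s,\ell}})$ at the $\ell$-th observation, with $0/0=0$. Proposition 3 of [5] gives

$$E_\theta\psi_\ell\le4h_\ell^2(\theta,s)-\tfrac38h_\ell^2(\theta,t),\qquad E_\theta\psi_\ell^2\le3\sqrt2\,\big[h_\ell^2(\theta,s)+h_\ell^2(\theta,t)\big].$$

Put $U=\frac1{40}\sum_\ell\psi_\ell$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$E_\theta e^{U(s,t)}\le\exp\{H^2(\theta,s)/8-H^2(\theta,t)/160\}.\tag{7}$$

Let $\mathcal K$ denote relative entropy with respect to $\Pi$. For probabilities $\mu,\nu$ on the support of $\Pi$, consider

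$$\iint U(s,t)\,\mu(ds)\,\nu(dt)-\mathcal K(\nu)+\mathcal K(\mu).$$

This is continuous, antisymmetric, strictly convex in $\mu$ and strictly concave in $\nu$. It therefore has a unique saddle point $(\hat\nu,\hat\nu)$, and it is nonnegative at $(\mu,\hat\nu)$ for every $\mu$. Draw $\hat\theta$ from $\hat\nu$.

We may assume $\Pi(B(\theta,r))>0$. Take $\mu=\Pi(\cdot\mid B(\theta,r))$ and $\chi(t)=\int U(s,t)\mu(ds)+H^2(\theta,t)/160$. The variational formula for relative entropy gives

$$\frac1{160}\int H^2(\theta,t)\,\hat\nu(dt)\le\int\chi\,d\hat\nu-\mathcal K(\hat\nu)+\mathcal K(\mu)\le\log\int e^{\chi}d\Pi+\mathcal K(\mu).$$

By (7) and Jensen's inequality, the logarithm has expectation at most $r/8$. Finally, $\mathcal K(\mu)=-\log\Pi(B(\theta,r))$. ∎

**Theorem 1.** *Let $D\to\infty$, and let $M=M(D)\ge1$ satisfy $M\log\log D/\log D\to c$. If $0\le c<1/2$, then $G(M,D)=D^{1-2c+o(1)}$. If $c>1/2$, then $G(M,D)$ remains bounded.*

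*Proof.* For the lower bound, let $c<1/2$ and use Experiment A with

$$k=\lceil11\,(M+1)!\log D\rceil=D^{c+o(1)},\qquad n'=\Big\lfloor\frac{D}{4M^2k\log_2q}\Big\rfloor=D^{1-c+o(1)}.$$

By (4) its dimension is at most $D$. For large $D$ we have $H^2\le n\le D$. Proposition 3 then gives $R(\bar{\mathcal E})\le k+1$ and $R(\mathcal E^M)\ge15n'/32$. This is the required bound. For $M=1$ it is the example announced in the Introduction.

For $c=0$ the upper bound follows from (6). Since replicates can be discarded, it remains to treat $0<c<1$. Fix $\alpha\in(0,c)$ and put

$$\beta=D^{-\alpha/6},\qquad s=D^{c-\alpha},\qquad b=\lceil24/\alpha\rceil,\qquad m=M-b-2 .$$

Then $\varepsilon=D^{-c+o(1)}$. For large $D$ the assumptions of Propositions 1 and 2 hold, and $v\le D^{1-c+\alpha}$.

Let $T$ have maximum risk at most $1+R(\bar{\mathcal E})$. Use the replicates as follows.

- The first $m$ form $X$.
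- Each of the next $b$ serves in turn as $Y$, giving measures $\Pi_i$ and $\Pi_i'$ by Propositions 1 and 2.
- One more gives an independent copy $\tilde\theta'$ of the estimate in (6).
- The last is used for Lemma 3, applied to the average of the $2b$ measures and the point mass at $\tilde\theta'$.

Fix $\theta$. Put $r_X=4\int H^2(t,\theta)\,\kappa(dt)$ and $A=B(\theta,r_X)$. Then $\kappa(A)\ge3/4$ and $E_\theta r_X\le4(1+R(\bar{\mathcal E}))$.

When $r_X\le s$, say that trial $i$ succeeds if $\Pi_i(A)\ge1/2$. When $r_X>s$, say that it succeeds if $\Pi'_i(A)\ge e^{-v}/2$. Given a regular $X$, the trials are independent, and each fails with probability at most $64\beta$. The event $\Omega$ that $X$ is irregular or that all trials fail has probability at most

$$82D^{-4}+(64\beta)^b=O(D^{-4}).$$

Condition now on all replicates but the last. Outside $\Omega$, Lemma 3 bounds the conditional risk by

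$$20r_X+160\big[v\,1_{\{r_X>s\}}+\log(4b+2)\big]\le160\big[(1+v/s)\,r_X+\log(4b+2)\big].$$

On $\Omega$ it gives the bound $20H^2(\tilde\theta',\theta)+160\log(2b+1)$. Since $\tilde\theta'$ is independent of $\Omega$, this event contributes $O(D^{-2})$ to the risk. Consequently, for large $D$,

$$G(M,D)\le C_\alpha\,(1+D^{1-2c+2\alpha}),$$

with $C_\alpha$ depending only on $\alpha$. If $c>1/2$, take $\alpha=c-1/2$. If $c<1/2$, take $\alpha$ arbitrarily small. ∎

## 5. The case of a prescribed accuracy

Fix $K\ge500$. Let $M(r,D)$ be the least $M$ with the following property, for all experiments of dimension at most $D$ with finite $\Theta$ and $L$. If $\bar{\mathcal E}$ has an estimate $T$ with

$$\min_\theta P_\theta\{H^2(T,\theta)\le r\}\ge9/10,$$

then $\mathcal E^M$ has an estimate $\hat\theta$ with

$$\min_\theta P_\theta\{H^2(\hat\theta,\theta)\le Kr\}\ge2/3 .$$

**Theorem 2.** *Let $K\ge500$ and $0<\gamma<1$. There is a $D_0$, depending only on $K$ and $\gamma$, such that the following holds for $D\ge D_0$ and $1\le r\le D^{1-\gamma}$. If $\Lambda$ is the least integer with*

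$$\Lambda!\ \ge\ \sigma:=\min(r,D/r)+\log D,$$

*then $\Lambda-4\le M(r,D)\le\Lambda+3$.*

*Proof.* Since $\sigma\ge\log D$, we have $\Lambda\to\infty$ uniformly in $r$. All limits below are uniform in $r$ as well.

*Upper bound for $r\le\sqrt D$.* Here $\sigma=r+\log D$. Take $m=\Lambda$, $s=r$ and $\beta=1/100$. For large $D$ we have $\log F\le2\log D$, and so

$$160\,\varepsilon\,(r+\log F)\le640/(\Lambda+1)\le\beta^5 .$$

Draw $\hat\theta$ from the measure $\Pi$ of Proposition 1. It lies in $B(\theta,r)$ with probability at least $0.9-0.16-82D^{-4}>2/3$. We have used $\Lambda+1$ replicates.

*Upper bound for $r>\sqrt D$.* Take $m=\Lambda+1$ and $\beta=1/1000$. Then $\varepsilon\le2r/(\Lambda^2D)$. Also $\gamma\log D\le\log\sigma\le\Lambda\log\Lambda$. Hence

$$\varepsilon F\le\frac{8r\log\Lambda}{\gamma\Lambda},$$

and Proposition 2 applies with $v=o(r)$.

Let $A=B(\theta,r)$. Since $E_\theta\kappa(A)\ge0.9$, we have $\kappa(A)\ge1/2$ with probability at least $0.8$. By Proposition 2 and Markov's inequality, $\Pi'(A)\ge e^{-v}/4$ with probability at least $0.8-0.048-o(1)$.

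Apply Lemma 3 to $\Pi'$ with one further replicate. On the event just described, the conditional risk is at most $21r$ for large $D$. Thus $H^2(\hat\theta,\theta)\le Kr$ with probability at least $0.752-21/500-o(1)>2/3$. We have used $\Lambda+3$ replicates.

*Lower bound.* Take $M=\Lambda-5$, $k=33\,(M+1)!$ and $n'=\lfloor2Kr\rfloor+1$. Since $(\Lambda-1)!<\sigma$, we have $k\le33\sigma/M^3$.

By Proposition 3, in both experiments $M$ replicates fail to give accuracy $Kr$ with probability $2/3$. The pooled estimates succeed with probability at least $1-e^{-3}>9/10$. It remains to find one experiment with pooled accuracy $r$ and dimension at most $D$.

If $\min(r,D/r)\ge\sigma/2$, use Experiment A. For large $D$ its pooled accuracy is $k\le66r/M^3\le r$. Since $r\sigma\le2D$, formula (4) gives

$$\log_2|\Theta|=O\big(KD(\log q)/M\big)=o(D).$$

Otherwise $\sigma\le2\log D$, and we use Experiment B, whose pooled estimate is exact. Now

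$$(M+1)^k\le\exp\{66\,M^{-3}\log(M+1)\log D\}=D^{o(1)}.$$

Formula (5) gives $\log_2|\Theta|\le D^{1-\gamma+o(1)}$.

In either case the dimension is at most $D$ for large $D$. Hence $\Lambda-5$ replicates do not suffice, and neither do fewer. ∎

## 6. Supplementary remarks

The three terms of $\sigma$ have different origins. In Experiment A the pooled sample finds $z$ but leaves up to $k$ components unknown, which forces $k\le r$. Each of these components needs at least of order $r$ bits of its own to conceal $z$, which limits $k$ to about $D/r$. In Experiment B nothing is left unknown, but $\log|\Theta|$ is exponential in $k$, which limits $k$ to about $\log D$. In both, $k$ must be of order $(M+1)!$ for some index $\ell\le k$ to appear $M+1$ times. Theorem 2 shows that, in its range, no experiment needs more than seven replicates beyond the lower bound that these two provide.

For $r\le\sqrt D$ the upper bound of Theorem 2 holds with $K=1$, since Proposition 1 reproduces the accuracy of $T$ itself.

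Some questions remain. At $c=1/2$ the proof of Theorem 1 gives $G(M,D)\le D^{o(1)}$, but it does not locate the transition to boundedness more finely. Theorem 2 does not cover $r=D^{1-o(1)}$, where the factor $\log D$ in $F$ is no longer negligible. Finally, the value of $D_0$ supplied by the proof is very large, and we have not tried to reduce it.
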